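\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\SC}{\mathrm{S_{Cent}}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\diam}{\mathrm{diam}}

\title{The Bandwidth of Convex Validity and Centroid Approximation\\ in Byzantine-Tolerant Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex validity asks that the aggregate of $n$ vectors in $\R^d$, up to $t$ of them Byzantine, lie in the convex hull of the non-faulty vectors. When messages carry real numbers, this is possible for $n>(d+1)t$ synchronously and for $n>(d+2)t$ asynchronously, and the best synchronous centroid approximation is $2d$. We show that, for messages made of bits, these three bounds are the first level of a hierarchy with $d$ levels, and we determine every level.

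Suppose that the server's estimate must gain one bit of accuracy per round and that its limit may miss the hull by $2^{-B}$. There are explicit integers $N_s(d)\approx(d/s+1)^s$ such that, for $N_s(d)\,t<n\le N_{s+1}(d)\,t$, synchronous clients need $\Theta(B^{1/s})$ bits per round. The optimal centroid approximation at this bandwidth is $2N_s(d-1)$. We also determine all asynchronous thresholds. In particular, asynchronous convergence to a convex-valid point, with finite messages and at any guaranteed rate, is possible if and only if $n>(2^{d+1}-1)t$. Our protocols are deterministic and rest on a Helly theorem for trees. Our lower bounds hold for interactive randomized protocols with arbitrary encodings. The synchronous results carry over to peer-to-peer networks.
\end{abstract}

\section{Introduction}

In federated learning~\cite{fedavg}, a server repeatedly combines vectors that clients compute from their private data. If some clients are Byzantine, the plain average has to be replaced by a robust aggregate. Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{source} judge such an aggregate in two ways: by the validity condition that it satisfies, and by how well it approximates the centroid of the non-faulty vectors. Their strongest condition is convex validity. It requires $n>(d+1)t$~\cite{mhvg}, and its optimal approximation ratio is $2d$~\cite{cm,source}.

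These results assume that a message can hold a real vector. Actual clients send quantized vectors~\cite{qsgd}, so the server learns the inputs gradually. It should then hold an estimate that improves at a steady rate, as in iterative approximate agreement~\cite{dolev}. For the average this is easy: the clients send a few more digits in each round, and the server averages what it has. The same works for the coordinate-wise trimmed mean, and hence for box validity.

In this work, we ask how many bits per round convex validity needs, and what a smaller bandwidth costs in resilience and in centroid approximation.

\subsection{Why bandwidth matters for convex validity}

Take $n=4$, $t=1$ and $d=2$, so that $n>(d+1)t$. Suppose the leading digits show two clients at $(0,0)$ and two at $(1,0)$. Later digits may reveal that one vector of the right pair lies slightly above the axis. Then $(0,0)$ is the only point in the convex hull of every three vectors, and the server must converge to it. If instead a vector of the left pair is lifted, the server must converge to $(1,0)$. The first digit of the output thus depends on arbitrarily late digits of the input.

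With more clients, the server can commit to a region early and still correct its estimate within that region. Each such commitment costs resilience, and we compute the exact cost of $s$ of them. The example does not by itself give a lower bound, because clients can send floating-point numbers or hashes in place of digits. We show that no encoding avoids the difficulty.

\subsection{Contributions}

We allow the limit of the estimates to miss the non-faulty hull by $2^{-B}$, where $B=\infty$ is exact convex validity. Our first main contribution determines the order of the optimal bandwidth as a function of $B$, for all $n$, $t$ and $d\ge2$, both synchronously and asynchronously (Theorem~\ref{thm:main}). The possible orders are $B,B^{1/2},\dots,B^{1/(d-1)}$ and $1$, and we find the exact values of $n/t$ at which the order changes. For $d=3$, for instance, the synchronous thresholds are $4,6,8$ and the asynchronous ones are $5,10,15$.

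Our second main contribution adds centroid approximation to the synchronous trade-off (Theorem~\ref{thm:centroid}). The optimal ratio grows from $2d$ at bandwidth $\Theta(B)$, through about $d^2/2$ at bandwidth $\Theta(\sqrt B)$, to $2^d$ at constant bandwidth. Adding more clients does not remove this loss.

For the upper bounds, we prove a Helly theorem for convex sets placed on the leaves of a tree. For the lower bounds, we hide a configuration with many scales behind a random affine map, and use a Fourier estimate to show that short transcripts cannot detect its fine scales.

\subsection{Related Work}

The resilience bounds for real-valued messages are due to Mendes, Herlihy, Vaidya and Garg~\cite{mhvg}. Xiang and Vaidya~\cite{xv} introduced convex validity with an additive slack and showed that, for unbounded inputs, a fixed slack does not improve these bounds. Cambus and Melnyk~\cite{cm} defined centroid approximation and proved the lower bound of $2d$. Their configuration is the starting point of our lower bound on the ratio. Recent work obtains dimension-free resilience by replacing the hull with a ball~\cite{meb,ms}.

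Without faults, average consensus converges exponentially with one bit per message~\cite{lfxz}. Lee and Abbas~\cite{la} study resilient vector consensus when states are observed with a fixed imprecision. Dufay, Ghinea and Paramonov~\cite{dgp} study the total communication needed for a single convex agreement. In contrast, we bound the communication needed for every intermediate accuracy.

Our upper bounds draw on the theory of Lipschitz selections. Fefferman and Shvartsman~\cite{fs} proved a finiteness principle with the sharp constant $2^d$, which we use for the last level of the hierarchy only. Lemma~\ref{lem:finite} adapts Shvartsman's method of applying Helly's theorem at a tree vertex of high degree~\cite{shv}. We keep track of the shape of the remaining trees, and this produces the intermediate levels, the asynchronous thresholds and the ratios. Our lower bounds use the rectangle property of communication protocols~\cite{kn} and a form of the classical $L^2$ averaging lemma~\cite{glps}.

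\section{Model and Definitions}

There are one server and $n$ clients, at most $t$ of which are Byzantine, where $1\le t<n$. Client $i$ holds $x_i\in[0,1]^d$, and $d\ge2$. Norms are Euclidean, $\Ball$ is the closed unit ball, and $y[k]$ is the $k$-th coordinate of $y$.

In round $r=1,2,\dots$, the server sends an arbitrary request to each client, each client replies with $b\ge1$ bits, and the server outputs an estimate $z_r\in\R^d$. We call $b$ the \emph{bandwidth}. A reply may be any measurable function of the client's input and the requests it has received. Local computation is unrestricted.

In the \emph{synchronous} model, all clients are heard in every round, and a missing reply is read as zeros. In the \emph{asynchronous} model, the server can wait for only $n-t$ clients. In each round the adversary chooses at least $n-t$ clients to be heard, and the server receives all their outstanding replies. Every non-faulty client is heard infinitely often.

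\subsection{Validity and centroid approximation}

\begin{definition}[Convex validity with slack]
A protocol has slack $\eta$ if in every execution there is a point $z$ such that $\|z_r-z\|\le2^{-r}$ for all $r$, and $z$ is within distance $\eta$ of the convex hull of the non-faulty inputs.
\end{definition}

For a layout $X=(x_1,\dots,x_n)$, let $\mu_I(X)$ be the centroid of the vectors indexed by $I$. Following~\cite{cm,source}, the set of candidate centroids is $\SC(X)=\{\mu_I(X):|I|=n-t\}$, and $\Rad(X)$ is the radius of its minimum covering ball. The centroid of any $n-t$ or more vectors lies in $\Conv(\SC(X))$. If every vector moves by at most $\rho$, then so does every centroid, and $\Rad$ changes by at most $\rho$.

\begin{definition}[Centroid approximation]
A protocol with slack $\eta$ computes an $\alpha$-approximation if, whenever all clients follow the protocol on a layout $X$,
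\[
\|z-c\|\le\alpha\,\Rad(X)+\eta\qquad\text{for all }c\in\SC(X).
\]
\end{definition}

Any $t$ clients could be lying about their inputs, so every candidate could be the true centroid. For $\eta=0$, this is therefore the ratio of~\cite{cm,source}.

In a \emph{randomized} protocol, all parties share a random string. It has \emph{failure probability} $p$ if, for all inputs and all adversaries chosen independently of this string, its guarantees hold with probability at least $1-p$.

\subsection{Thresholds}

\begin{definition}[Thresholds]
A split of $d$ is a sequence $k_1,\dots,k_j$ of positive integers with sum at most $d$. With maxima over all splits of length $0\le j\le s$, let
\[
N_s(d)=\max\prod_{h=1}^{j}(k_h+1),\qquad M_s(d)=\max\sum_{h=0}^{j}\prod_{i=1}^{h}(k_i+1).
\]
We write $L_s=N_s(d)$ in the synchronous model and $L_s=M_s(d)$ in the asynchronous model.
\end{definition}

The two expressions count the leaves and the nodes of the tree in which every node at depth $h-1$ has $k_h+1$ children. We have $L_0=1$, and $N_s(d)=(d/s+1)^s$ if $s$ divides $d$. For $s\ge1$, we have $N_s(d)\ge N_s(d-1)+1$. Since $k+1\le2^k$, we get $N_s(d)=2^d$ and $M_s(d)=2^{d+1}-1$ for all $s\ge d$, including $s=\infty$.

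\section{Convex validity and centroid approximation with bounded messages}

We first state the results, which are summarized in Table~\ref{tab:overview}. Asymptotic notation in the theorems refers to $B\to\infty$ with all other parameters fixed.

\begin{theorem}[Bandwidth of convex validity]\label{thm:main}
In either model, let $s\in\{0,\dots,d\}$ be the largest index with $n>L_st$.
\begin{enumerate}
\item If $s=0$, then for large $B$ no protocol has slack $2^{-B}$.
\item If $1\le s<d$, the least bandwidth of a protocol with slack $2^{-B}$ is $\Theta(B^{1/s})$.
\item If $s=d$, some protocol has slack $0$ and constant bandwidth.
\end{enumerate}
The upper bounds are achieved deterministically. The lower bounds also hold for randomized protocols with any fixed failure probability $p<1/N_{s+1}(d)$.
\end{theorem}

The condition on $p$ cannot be relaxed. A synchronous server that follows the digits of one random client needs constant bandwidth and fails with probability at most $t/n$. For $n=N_{s+1}(d)\,t$, this is $1/N_{s+1}(d)$.

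\begin{theorem}[Bandwidth of centroid approximation]\label{thm:centroid}
In the synchronous model, let $\alpha>0$ differ from $2N_1(d-1),\dots,2N_d(d-1)$. Let $s\in\{1,\dots,d\}$ be the largest index with
\[
n>N_s(d)\,t\qquad\text{and}\qquad\alpha>2N_s(d-1),
\]
and let $s=0$ if there is none. With this $s$, all conclusions of Theorem~\ref{thm:main} hold for protocols that must also compute an $\alpha$-approximation.
\end{theorem}

For exact convex validity, neither longer messages nor slower convergence help.

\begin{corollary}[Exact convex validity]\label{cor:exact}
Let a deterministic protocol choose any finite reply lengths $b_1,b_2,\dots$ and any error bounds $\varepsilon_r\to0$ in place of $b$ and $2^{-r}$. Slack $0$ is achievable if and only if $n>2^dt$ in the synchronous model, and if and only if $n>(2^{d+1}-1)t$ in the asynchronous model. In the synchronous model, the infimum of the achievable approximation ratios is then $2^d$.
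\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
level & bandwidth & sync.: $n/t$ above & async.: $n/t$ above & sync.\ ratio (infimum)\\
\midrule
$1$ & $\Theta(B)$ & $d+1$ & $d+2$ & $2d$\\
$2$ & $\Theta(\sqrt B)$ & $\lfloor(d+2)^2/4\rfloor$ & $\lfloor(d+3)^2/4\rfloor+1$ & $2\lfloor(d+1)^2/4\rfloor$\\
$s<d$ & $\Theta(B^{1/s})$ & $N_s(d)$ & $M_s(d)$ & $2N_s(d-1)$\\
$d$ & $\Theta(1)$ & $2^d$ & $2^{d+1}-1$ & $2^d$\\
\bottomrule
\end{tabular}
\caption{The hierarchy for slack $2^{-B}$ and $d\ge3$. The last three entries of the first row coincide with the known bounds for real-valued messages~\cite{mhvg,cm,source}.}
\label{tab:overview}
\end{table}

\subsection{A Helly theorem for trees}

Let $\rho$ be a finite-valued pseudometric on a set $\Omega$ that satisfies
\[
\rho(\omega,\omega'')\le\max\{\rho(\omega,\omega'),\rho(\omega',\omega'')\}.
\]
Assume that $\rho$ takes at most $s$ values on pairs of distinct elements, where $s=\infty$ imposes no restriction. Each $\omega\in\Omega$ carries a nonempty compact convex set $F(\omega)\subseteq\R^d$. A \emph{$\lambda$-selection} on $S\subseteq\Omega$ is a map $f$ with $f(\omega)\in F(\omega)$ and $\|f(\omega)-f(\omega')\|\le\lambda\rho(\omega,\omega')$ for all $\omega,\omega'\in S$.

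If $S$ or $s$ is finite, we define the \emph{tree of $S$} as follows. Its root is $S$, and singletons are leaves. The children of any other node $v$ are the classes of the equivalence relation ``$\omega=\omega'$ or $\rho(\omega,\omega')<\diam(v)$'' on $v$. Every inner node has at least two children, and the height is at most $s$. The distance between two leaves is the diameter of their lowest common ancestor.

The \emph{branches} of a leaf $\omega$ are the children of its ancestors that do not contain $\omega$. They partition $S\setminus\{\omega\}$. A nonempty finite set $S$ is \emph{thin} if every leaf of its tree has at most $d$ branches.

\begin{lemma}[Size of thin sets]\label{lem:count}
The tree of a thin set has at most $N_s(d)$ leaves and at most $M_s(d)$ nodes. If some leaf is a child of the root, there are at most $N_s(d-1)$ other leaves.
\end{lemma}
\begin{proof}
If the root has $k+1$ children, then within the subtree of each child every leaf has at most $d-k$ branches. Replace all these subtrees by copies of the one with the most leaves, respectively nodes, and recurse. This gives the tree of a split of $d$ of length at most $s$, and proves the first claim. Deleting a leaf that is a child of the root removes one branch from every other leaf. After contracting the root if it has only one child left, the first claim applies with $d-1$.
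\end{proof}

\begin{lemma}\label{lem:finite}
If every thin set has a $1$-selection, then every finite set $S$ has a $2^{|S|}$-selection.
\end{lemma}
\begin{proof}
We use induction on $|S|$ and may assume that $S$ is not thin. Let $\omega_0$ have branches $S_1,\dots,S_k$ with $k\ge d+1$. All elements of $S_i$ have the same distance $\rho_i$ from $\omega_0$. Elements of different branches $S_i,S_j$ have distance $\max\{\rho_i,\rho_j\}$.

Put $\lambda=2^{|S|-1}$ and $G_0=F(\omega_0)$. For $i\ge1$, let $G_i$ be the set of points $z$ for which some $\lambda$-selection on $S_i$ has all its values within $\lambda\rho_i$ of $z$. These $k+1$ sets are convex, and any $k$ of them intersect. To omit $G_i$ with $i\ge1$, take a $\lambda$-selection on $S\setminus S_i$ and use its value at $\omega_0$. To omit $G_0$, take a $\lambda$-selection on $S\setminus\{\omega_0\}$ and use its value at an element nearest to $\omega_0$. That element is within $\rho_i$ of all of $S_i$, for every $i$.

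By Helly's theorem, all $k+1$ sets share a point $z$. Assign $z$ to $\omega_0$ and use the witnessing selections on the branches. Values on different branches differ by at most $\lambda(\rho_i+\rho_j)\le2\lambda\max\{\rho_i,\rho_j\}$. Hence this is a $2\lambda$-selection.
\end{proof}

\begin{lemma}[Helly theorem for trees]\label{lem:helly}
If every thin set has a $1$-selection, then $\Omega$ has a $\Lambda$-selection. For finite $s$, one can take $\Lambda=2s\cdot2^{(d+1)^s}$. For $s=\infty$, one can take $\Lambda$ depending only on $d$.
\end{lemma}
\begin{proof}
Let $s$ be finite and put $\lambda=2^{(d+1)^s}$. We work in the tree of $\Omega$. For $S\subseteq\Omega$ and a node $v$ that meets $S$, define a compact convex set by $G_S(\{\omega\})=F(\omega)$ at the leaves and
\[
G_S(v)=\bigcap_{w\text{ child of }v,\ w\cap S\ne\emptyset}\bigl(G_S(w)+\lambda\,\diam(v)\,\Ball\bigr).
\]
We claim that if $v$ has height $h$ and a closed convex set $C$ misses $G_\Omega(v)$, then $C$ misses $G_S(v)$ for some nonempty $S\subseteq v$ with $|S|\le(d+1)^h$.

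This is clear for leaves. For an inner node, write $U=\lambda\,\diam(v)\,\Ball$. Compactness and Helly's theorem give at most $d+1$ children $w_i$ such that $C$ and the sets $D_i=G_\Omega(w_i)+U$ have no common point. Treat these children one after another. The closed convex set $(C\cap\bigcap_{j\ne i}D_j)+U$ misses $G_\Omega(w_i)$. By induction it misses $G_{S_i}(w_i)$ for some $S_i\subseteq w_i$ of size at most $(d+1)^{h-1}$. Replacing $D_i$ by $G_{S_i}(w_i)+U$ thus keeps the common intersection empty. The union of the $S_i$ proves the claim.

If $G_\Omega(\Omega)$ were empty, the claim with $C=\R^d$ would give a set $S$ of size at most $(d+1)^s$ with $G_S(\Omega)=\emptyset$. But $S$ has a $\lambda$-selection $f$ by Lemma~\ref{lem:finite}, and induction from the leaves shows that $f(\omega)\in G_S(v)$ for all $\omega\in S\cap v$. Hence $G_\Omega(\Omega)\ne\emptyset$. Going down from the root, choose $z_v\in G_\Omega(v)$ such that $\|z_w-z_v\|\le\lambda\,\diam(v)$ for each child $w$ of $v$. All leaf values below $v$ are within $s\lambda\,\diam(v)$ of $z_v$, so the leaf values form a $2s\lambda$-selection.

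For $s=\infty$, we use the theorem of Fefferman and Shvartsman~\cite[Theorem~1.2]{fs}. It states that, for nonempty compact convex subsets of $\R^d$ indexed by any pseudometric space, if every set of at most $2^d$ elements has a $\lambda$-selection, then the whole space has a $\gamma_d\lambda$-selection, where $\gamma_d$ depends only on $d$. Lemma~\ref{lem:finite} gives its hypothesis with $\lambda=2^{2^d}$.
\end{proof}

\subsection{Upper bounds}

In our protocols, the clients only send digits, and the server changes its estimate at $s$ checkpoints. It chooses each estimate so that every possible continuation has a valid output nearby.

\begin{lemma}[Upper bound for convex validity]\label{lem:ub}
If $s\ge1$ and $n>L_st$, there is a deterministic protocol with slack $2^{-B}$ and bandwidth $dB^{1/s}+O((d+1)^{s+1})$. If $n>L_dt$, there is one with slack $0$ whose bandwidth depends only on $d$.
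\end{lemma}
\begin{proof}
For the first claim, put $m=\max\{2,\lceil B^{1/s}\rceil\}$. For the second, put $s=\infty$ and $m=2$. Take $\Lambda$ from Lemma~\ref{lem:helly}, and let $\kappa=\lceil\log_2(\Lambda\sqrt d)\rceil$.

In every round, a client sends the next $m+\kappa$ binary digits of each coordinate. Checkpoint $j$, for finite $j\le s$, is round $m^{j-1}$. A client heard in that round has described a closed cube of diameter
\[
\rho_j=\sqrt d\;2^{-(m+\kappa)m^{j-1}},\qquad\text{and}\qquad\Lambda\rho_j\le2^{-m^j}.
\]
Put $\rho_\infty=0$. A \emph{history} lists, for each checkpoint, the clients heard in that round and their cubes. A \emph{scenario} consists of a history, a set $H$ of $n-t$ clients, and vectors $(x_i)_{i\in H}$ in $[0,1]^d$ such that $x_i$ lies in every cube listed for $i$.

Fix the first entry of the history, and let $\Omega$ be the set of scenarios that start with it. For distinct scenarios, let $\rho(\omega,\omega')=\rho_j$, where $j$ is the length of the longest common prefix of their histories. Let $F(\omega)=\Conv\{x_i:i\in H\}$.

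We show that a thin set $S$ has a $1$-selection. Give each leaf of its tree the set $H$ of that scenario. The scenarios in an inner node of diameter $\rho_j$ share their first $j$ entries. Give this node the set of clients heard at checkpoint $j$ or, if $j=\infty$, the set of clients heard at infinitely many checkpoints. Each of these sets omits at most $t$ clients. In the synchronous model, those of inner nodes omit none. By Lemma~\ref{lem:count}, at most $L_st<n$ clients are omitted in total, so some client $i$ belongs to all the sets. Selecting $x_i$ in each scenario is a $1$-selection.

Lemma~\ref{lem:helly} now gives a $\Lambda$-selection $f$ on $\Omega$, which we fix in advance. At checkpoint $j$, the server picks a scenario $\omega_j$ that agrees with the history so far. It outputs $f(\omega_j)$ until the next checkpoint, or forever if $j=s$.

Let $\omega$ consist of the actual history and any $n-t$ non-faulty clients with their inputs. The limit is $z=f(\omega_s)$ for finite $s$ and $z=f(\omega)$ for $s=\infty$. In both cases,
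\[
\|f(\omega_j)-z\|\le\Lambda\rho_j\le2^{-m^j},
\]
which suffices for all rounds before the next checkpoint. Finally, $f(\omega)$ lies in the non-faulty hull and $\|z-f(\omega)\|\le\Lambda\rho_s$. This is at most $2^{-B}$ for finite $s$, and it is $0$ for $s=\infty$.
\end{proof}

To approximate the centroid, we replace the single client $i$ by an average of many clients.

\begin{lemma}\label{lem:mean}
Let $q\ge1$ and $|I|=n-qt\ge t$. Then $\|\mu_I(X)-c\|\le2q\,\Rad(X)$ for all $c\in\SC(X)$.
\end{lemma}
\begin{proof}
The polytope of all $w\in[0,1]^n$ with $\sum_iw_i=n-t$ has integral vertices. So for every such $w$, the point $c(w)=\frac1{n-t}\sum_iw_ix_i$ lies in $\Conv(\SC(X))$, a set of diameter at most $2\Rad(X)$. Let $w'$ be $1$ on $I$ and $1-1/q$ elsewhere. Let $w''$ be $1-t/|I|$ on $I$ and $1$ elsewhere. Both lie in the polytope. The vector $qw'-(q-1)w''$ is constant on $I$, vanishes elsewhere, and sums to $n-t$. Hence $\mu_I(X)=c(w')+(q-1)(c(w')-c(w''))$, and the triangle inequality gives the claim.
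\end{proof}

\begin{lemma}[Upper bound for centroid approximation]\label{lem:ubcent}
In the synchronous model, let $0<\varepsilon\le1$. The first protocol of Lemma~\ref{lem:ub} can be made to compute a $(2N_s(d-1)+\varepsilon)$-approximation, and the second a $(2^d+\varepsilon)$-approximation. The additional bandwidth is independent of $B$.
\end{lemma}
\begin{proof}
We keep the notation of Lemma~\ref{lem:ub}. Put
\[
q=N_s(d-1),\qquad\beta=\frac{\varepsilon}{\Lambda+2q+2},\qquad\Lambda'=\frac{8q}{\beta}\ge\Lambda,
\]
and increase $\kappa$ to $\lceil\log_2(\Lambda'\sqrt d)\rceil$, so that $\Lambda'\rho_j\le2^{-m^j}$. The digits sent by the $n$ clients define a layout $X$. Let $X_j$ be its truncation at checkpoint $j$, with $X_\infty=X$. Let $j_0$ be the first checkpoint with $\rho_{j_0}\le\beta\,\Rad(X_{j_0})$. At earlier checkpoints, and at all checkpoints if $j_0$ does not exist, the server outputs $\mu_{[n]}(X_j)$.

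Suppose that $j_0$ exists, and write $R=\Rad(X_{j_0})$. Let $\Omega$ consist of the scenarios that agree with the history up to $j_0$, and of one more element $*$ at distance $\rho_{j_0}$ from all of them. Put
\[
F(*)=\{y:\|y-c\|\le2qR\text{ for all }c\in\SC(X_{j_0})\}.
\]
Thin sets without $*$ have $1$-selections as before, and so does $\{*\}$. In any other thin set, $*$ is a child of the root, so the set contains at most $q$ scenarios by Lemma~\ref{lem:count}. Their sets $H$ contain a common set $I$ of size $n-qt>t$. Select the centroid of $(x_i)_{i\in I}$ in each scenario, and $\mu_I(X_{j_0})$ at $*$. By Lemma~\ref{lem:mean}, this is a $1$-selection.

From checkpoint $j_0$ on, the server uses a $\Lambda$-selection $f$ on this $\Omega$. Validity and the error bounds from $j_0$ on follow as before. Moreover, $\|z-f(*)\|\le\Lambda\beta R$ and $\Rad(X)\ge(1-\beta)R$. Thus, for all $c\in\SC(X)$,
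\[
\|z-c\|\le\bigl(2q+(\Lambda+1)\beta\bigr)R\le(2q+\varepsilon)\Rad(X).
\]
If $j_0$ does not exist, then $z=\mu_{[n]}(X_s)$ and $\|z-c\|\le2\Rad(X)+\rho_s$. This proves the approximation ratio in both cases.

It remains to consider a checkpoint $j$ at which the server outputs the average. There $\Rad(X)\le(1/\beta+1)\rho_j\le2\rho_j/\beta$. By the bounds just proved, $z$ is within $(6q/\beta+1)\rho_j$ of every point of $\Conv(\SC(X))$. Hence $\|z-\mu_{[n]}(X_j)\|\le\Lambda'\rho_j$, as required. Also, $z$ is within $\Lambda'\rho_j$ of the non-faulty centroid. If $j_0$ does not exist, this holds for all checkpoints $j$ and gives the claimed slack.
\end{proof}

\subsection{Lower bounds}

We first show how to hide a small displacement from an arbitrary encoding. Fix $0<\delta\le1/2$ and $0<\zeta\le1$. Draw $\tau$ uniformly from $[0,1/2]^d$ and, independently, $\theta$ uniformly from $[0,\delta/d]^d$. Put
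\[
g(y)=\tau+\tfrac18\bigl(y+y[1]\,\theta\bigr).
\]
This affine map sends $[0,2]^d$ into $[0,1]^d$. It scales distances by factors between $(1-\delta)/8$ and $(1+\delta)/8$, so $g^{-1}$ is $16$-Lipschitz. A client with \emph{position} $y\in[0,1]^d$ receives the input $g(y+ue_1)$, where $u$ is uniform in $[0,\zeta]$. All clients use the same $g$ and independent values of $u$. No party is told $g$.

\begin{lemma}[Hiding a displacement]\label{lem:hide}
For measurable $A\subseteq[0,1]^d$, let $\Psi_g(y)=\Pr_u[g(y+ue_1)\in A]$. There is a constant $C_0=C_0(d,\delta,\zeta)$, independent of $A$, such that
\[
\E_g\,|\Psi_g(y)-\Psi_g(y')|\le C_0\|y-y'\|^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $\theta$, and put $v=(e_1+\theta)/8$ and $\psi(x)=\E_u\mathbf 1_A(x+uv)$. Then $\Psi_g(y)=\psi(g(y))$. Over the choice of $\tau$, the point $g(y)$ has density at most $2^d$. The vector $w=g(y')-g(y)$ does not depend on $\tau$, and $\|w\|\le\|y-y'\|$. With $\operatorname{sinc}x=(\sin x)/x$, Plancherel's theorem gives
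\[
\E_\tau|\Psi_g(y)-\Psi_g(y')|^2\le2^d\int|\widehat{\mathbf 1_A}(\xi)|^2\,\operatorname{sinc}^2\bigl(\pi\zeta\langle\xi,v\rangle\bigr)\,\bigl|e^{2\pi i\langle\xi,w\rangle}-1\bigr|^2\,d\xi.
\]
The last factor is at most $4\pi\|\xi\|\,\|y-y'\|$. Now average over $\theta$. The variable $\langle\xi,v\rangle$ has density at most $8d/(\delta\|\xi\|_\infty)$, and $\int\operatorname{sinc}^2(\pi\zeta x)\,dx=1/\zeta$. So the middle factor has expectation at most $8d^{3/2}/(\delta\zeta\|\xi\|)$. The powers of $\|\xi\|$ cancel, and $\int|\widehat{\mathbf 1_A}|^2\le1$. The claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Lower bound for convex validity and centroid approximation]\label{lem:lb}
Let $0\le s<d$ and $p<1/N_{s+1}(d)$. Consider a randomized protocol with bandwidth $b$, slack $2^{-B}$ and failure probability $p$. Assume that
\begin{enumerate}
\item[(a)] $n\le L_{s+1}t$, or
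\item[(b)] the model is synchronous, $n>N_{s+1}(d)\,t$, and the protocol computes an $\alpha$-approximation with $\alpha<2N_{s+1}(d-1)$.
\end{enumerate}
Then $B\le Cb^s$, where $C$ depends only on $n,t,d,p$ and, in case (b), on $\alpha$.
\end{lemma}
\begin{proof}
All clients will follow the protocol. We repeatedly divide a set of \emph{active} clients into groups, each time at a much finer scale. The server has to favor one group before it can see which group is divided next. The group that is active at the end is declared Byzantine.

\paragraph{Initial positions.}
We maintain an affine function $\phi^{(h)}$ that, after stage $h$, equals $1$ at the positions of the active clients and $0$ at all other positions.

In case (a), all clients are active and have position $0$, and $\phi^{(0)}\equiv1$. Let $k_1,\dots,k_j$ be a split of $d$ that attains $L_{s+1}$. Choose disjoint blocks of coordinates of these sizes, with coordinate $1$ in the first block. Put $\delta=1/2$, $\sigma_1=1$ and $\lambda=1$.

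In case (b), put $q=N_{s+1}(d-1)$. There are $qt$ active clients at $e_1$. The others, of which there are more than $t$, are at $0$. Let $\phi^{(0)}(y)=y[1]$. Let $k_1,\dots,k_j$ be a split of $d-1$ that attains $q$, and choose disjoint blocks of these sizes among the coordinates $2,\dots,d$. Put $\sigma_1=\delta/d$, where $\delta\le1/2$ is so small that
\[
\lambda:=\frac{t}{2(n-t)}\left(q-\frac{1+\delta}{1-\delta}\Bigl(\frac12+\delta\Bigr)\alpha\right)>0.
\]

In both cases, $1\le j\le s+1\le d$ and $K:=\prod_h(k_h+1)\le N_{s+1}(d)\le2^d$. Put
\[
\zeta=\min\Bigl\{\frac\delta d,\ \frac{\lambda}{2^d(d+2)}\Bigr\},
\]
and fix $\nu>0$ with $1/K-j\nu>p$. Define rounds and scales by $r_0=0$ and, for $h\ge1$,
\begin{equation}\label{eq:scales}
r_h=\left\lceil\log_2\frac{32\sqrt d}{\zeta\sigma_h}\right\rceil,\qquad\sigma_{h+1}=c_0\,4^{-nbr_h},
\end{equation}
where $c_0\in(0,1]$ satisfies $nC_0(c_0\sqrt d)^{1/2}\le\nu$. The scales decrease and the rounds increase. Since $r_1=O(1)$ and $r_{h+1}\le2nbr_h+O(1)$, we have $r_j=O(b^s)$. It therefore suffices to derive a contradiction from $B\ge\max\{r_j,\log_2(16/\lambda)\}$.

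\paragraph{Stages.}
A \emph{path} is a sequence $\mathbf a=(a_1,\dots,a_j)$ with $a_h\in\{0,\dots,k_h\}$. It determines positions and a schedule as follows. In stage $h$, partition the active set into groups $T_0,\dots,T_{k_h}$ and a set $W_h$, in a way that depends only on $a_1,\dots,a_{h-1}$. Synchronously, $W_h$ is empty and each group has at most $t\prod_{i>h}(k_i+1)$ clients. Asynchronously, $|W_h|\le t$, and each group has at most $t$ times as many clients as the tree of $k_{h+1},\dots,k_j$ has nodes. Such partitions exist by the choice of the split.

For $a\ge1$, shift group $T_a$ by $\sigma_h$ in the $a$-th coordinate of block $h$, and let $\phi^{(h)}_a(y)$ be that coordinate of $y$ divided by $\sigma_h$. Leave $T_0$ in place, and put $\phi^{(h)}_0=\phi^{(h-1)}-\sum_{a\ge1}\phi^{(h)}_a$. Move $W_h$ to the position of a group other than $T_{a_h}$. The new active set is $T_{a_h}$, and $\phi^{(h)}=\phi^{(h)}_{a_h}$ has the required values. In rounds $r_{h-1}+1,\dots,r_h$, all clients except $W_h$ are heard. After round $r_j$, all are heard.

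The final active set has at most $t$ clients, and these are the Byzantine ones. Every $\phi^{(h)}_a$ has gradient of norm at most $\sqrt d/\sigma_h$, and its derivative in direction $e_1$ has absolute value at most $1$.

\paragraph{The server cannot see the next stage.}
Let $V_h$ consist of the random string, the map $g$, and the replies received up to round $r_h$. We claim that if two paths agree in their first $h-1$ entries, then their distributions of $V_h$ have total variation distance at most $\nu$.

The two schedules agree up to round $r_h$. Change the positions one client at a time. For a client $i\notin W_h$, the two positions $y,y'$ differ only in blocks after $h$, so $\|y-y'\|\le\sqrt d\,\sigma_{h+1}$. Fix the random string. There are at most $2^{nbr_h}$ possible records $\pi$ of the received replies, and each determines the server's requests. Let $A_\pi$ be the set of inputs with which client $i$ answers these requests as recorded in $\pi$. This set does not depend on $g$.

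Now condition also on $g$ and on the inputs of the other clients. A record $\pi$ is then either impossible, or it occurs exactly when $x_i\in A_\pi$. So the conditional total variation distance is at most
\[
\sum_\pi\Bigl|\Pr_u[g(y+ue_1)\in A_\pi]-\Pr_u[g(y'+ue_1)\in A_\pi]\Bigr|.
\]
By Lemma~\ref{lem:hide} and~\eqref{eq:scales}, this has expectation at most $2^{nbr_h}C_0(\sqrt d\,\sigma_{h+1})^{1/2}\le\nu/n$.

For a client $i\in W_h$, the positions differ by at most $\sqrt d\,\sigma_h$. This client is not heard in rounds $r_{h-1}+1,\dots,r_h$. Under the same conditioning, $V_h$ is therefore determined by the record up to round $r_{h-1}$. The previous argument applies with $h-1$ in place of $h$, and for $h=1$ the client has no influence at all. Summing over the clients proves the claim.

\paragraph{Choosing the path.}
Say that the server \emph{favors} $a$ in stage $h$ if $a$ is the smallest index that maximizes $\phi^{(h)}_a(g^{-1}(z_{r_h}))$. Given $a_1,\dots,a_{h-1}$, the favored indices of stages $1,\dots,h$ are determined by $V_h$.

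Suppose that, on some path, the server favors $a_1,\dots,a_{h-1}$ in the first $h-1$ stages with probability $P$. For some $a$, it does so and also favors $a$ in stage $h$ with probability at least $P/(k_h+1)$. Replacing $a_h$ by $a$ lowers this probability by at most $\nu$. By induction, there is a path on which the server favors $a_h$ in every stage $h$ with probability at least $1/K-j\nu>p$.

\paragraph{The contradiction.}
On this path, with positive probability, the server favors every $a_h$ and all guarantees of the protocol hold. Consider such an outcome, and put $y=g^{-1}(z)$.

First, $\phi^{(0)}(y)\ge\lambda$. This is trivial in case (a). In case (b), all points $g^{-1}(x_i)$ are within $1/2+\delta$ of $e_1/2$. A candidate centroid is obtained by subtracting $t$ inputs from the total and dividing by $n-t$. Hence
\[
\Rad(X)\le\frac{1+\delta}{8}\cdot\frac{t}{n-t}\Bigl(\frac12+\delta\Bigr).
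\]
Let $c$ be a candidate centroid that omits $t$ initially inactive clients. Then $g^{-1}(c)[1]\ge qt/(n-t)$. The approximation guarantee now gives $y[1]\ge2\lambda-16\cdot2^{-B}\ge\lambda$.

Next, $\|y-g^{-1}(z_{r_h})\|\le16\cdot2^{-r_h}$. By~\eqref{eq:scales}, every $\phi^{(h)}_a$ differs by at most $\zeta/2$ between these two points. These $k_h+1$ functions sum to $\phi^{(h-1)}$, and $a_h$ is favored. Therefore
\[
\phi^{(h)}(y)\ge\frac{\phi^{(h-1)}(y)}{k_h+1}-\zeta,\qquad\text{and so}\qquad\phi^{(j)}(y)\ge\frac\lambda K-j\zeta\ge2\zeta.
\]
On the other hand, $\phi^{(j)}$ vanishes at every non-faulty position, so $\phi^{(j)}\circ g^{-1}\le\zeta$ on the hull of the non-faulty inputs. The distance from $z$ to this hull is thus at least
\[
\frac{\zeta\sigma_j}{16\sqrt d}\ge2\cdot2^{-r_j}>2^{-B}.
\]
This contradicts the slack of the protocol.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:centroid}]
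The upper bounds are Lemmas~\ref{lem:ub} and~\ref{lem:ubcent}. If $s<d$, the maximality of $s$ implies that (a) or (b) of Lemma~\ref{lem:lb} holds. The inequality $B\le Cb^s$ bounds $B$ when $s=0$, and gives $b=\Omega(B^{1/s})$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The upper bounds are again Lemmas~\ref{lem:ub} and~\ref{lem:ubcent}. For the lower bounds, repeat the proof of Lemma~\ref{lem:lb} with $s=d-1$, and change only~\eqref{eq:scales}. Choose $r_h>r_{h-1}$ with $\varepsilon_{r_h}\le\zeta\sigma_h/(32\sqrt d)$, and then put $\sigma_{h+1}=c_0\sigma_h4^{-n(b_1+\dots+b_{r_h})}$. The limit again has distance at least $\zeta\sigma_j/(16\sqrt d)>0$ from the non-faulty hull.
\end{proof}

\subsection{Federated learning in peer-to-peer networks}

Consider now a complete synchronous network without a server, with $n>3t$. In each round, every client sends $b$ bits to every other client. For all $r\ge t+1$, the round-$r$ estimates of all non-faulty clients must be within $2^{-r}$ of one common point $z$.

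\begin{lemma}
The synchronous statements of Theorems~\ref{thm:main} and~\ref{thm:centroid} hold in this setting.
\end{lemma}
\begin{proof}
Interactive consistency~\cite{psl} lets the non-faulty clients agree in $t+1$ rounds on one string per client, which is the correct string for each non-faulty client. Its bandwidth is the string length times a factor depending on $n$. In each phase of $t+1$ rounds, the clients agree on the digits of the next $2(t+1)$ rounds of our server protocol and simulate the server locally. After phase $k\ge1$, the error is at most $2^{-2k(t+1)}$, which suffices until the next phase ends.

Conversely, a server can simulate a peer-to-peer protocol by relaying its messages, with replies of $nb$ bits. In addition, each client reports its round-$r$ estimate, for $r\ge t+1$, rounded to the grid $2^{-r}\mathbb Z^d$. When the protocol succeeds, the first such report of a non-faulty client lies in a bounded region, and successive reports differ by $O(1)$ grid steps. So $O(1)$ further bits per round suffice. The coordinate-wise median of the reports is within $O(2^{-r})$ of $z$. The proof of Lemma~\ref{lem:lb} applies to this server after adding a constant to each $r_h$ in~\eqref{eq:scales}.
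\end{proof}

\section{Limitations and open questions}

Our bounds are tight in $B$ for fixed $n$, $t$ and $d$, but their constant factors do not match. The lower bounds concern protocols whose estimates must be accurate along the way. If only one final answer with slack $2^{-B}$ is needed, the case $s=1$ of Lemma~\ref{lem:ub} provides it with $O(B)$ bits per client at the classical resilience.

The clients in our protocols do almost no work, but we give no efficient algorithm for the server. We also leave open the boundary ratios $\alpha=2N_s(d-1)$ and the optimal centroid approximation in the asynchronous model.

\begin{thebibliography}{99}

\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In \emph{NeurIPS}, 2017.

\bibitem{cm} M.~Cambus and D.~Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741, 2023.

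\bibitem{source} M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid. Centroid approximation for Byzantine-tolerant federated learning. arXiv:2506.15264, 2025.

\bibitem{meb} M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

\bibitem{dolev} D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl. Reaching approximate agreement in the presence of faults. \emph{J. ACM}, 33(3), 1986.

\bibitem{dgp} M.~Dufay, D.~Ghinea, and A.~Paramonov. General convex agreement with near-optimal communication. arXiv:2602.21411, 2026.

\bibitem{fs} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.}, 28, 2018. arXiv:1801.00325.

\bibitem{glps} F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.}, 76(1), 1988.

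\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{la} C.~A. Lee and W.~Abbas. A geometric approach to resilient distributed consensus accounting for state imprecision and adversarial agents. arXiv:2403.09009, 2024.

\bibitem{lfxz} T.~Li, M.~Fu, L.~Xie, and J.-F. Zhang. Distributed consensus with limited communication data rate. \emph{IEEE Trans. Automat. Control}, 56(2), 2011.

\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{mhvg} H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg. Multidimensional agreement in Byzantine systems. \emph{Distrib. Comput.}, 28(6), 2015.

\bibitem{ms} T.~Milentijevi\'c and S.~Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

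\bibitem{psl} M.~Pease, R.~Shostak, and L.~Lamport. Reaching agreement in the presence of faults. \emph{J. ACM}, 27(2), 1980.

\bibitem{shv} P.~Shvartsman. Lipschitz selections of set-valued mappings and Helly's theorem. \emph{J. Geom. Anal.}, 12(2), 2002.

\bibitem{xv} Z.~Xiang and N.~H. Vaidya. Relaxed Byzantine vector consensus. arXiv:1601.08067, 2016.

\end{thebibliography}

\end{document}
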